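\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sP}{\mathsf{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{Typical Spectral Shape of Check-Hybrid GLDPC Codes with Long Component Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the weight spectrum of individual generalized low-density parity-check (GLDPC) codes, drawn from an ensemble with a fixed variable node degree $q\ge2$ and a mixture of check node types. The known spectral shape formula for this ensemble describes only the average number of codewords. For almost all component codes of prescribed rates and of large length, at least $s$, the exponent of the number of codewords of weight at most $\alpha n$ in a typical code is determined up to an error $O(s^{-1/2})$. The same is done for each exact weight of positive exponent, and for the relative minimum distance, under explicit conditions which always hold when the component codes have a common rate. When they have a common length, the term of order $s^{-1/2}$ in these last two results is also identified, in terms of a spin glass ground state. Below an explicit normalized weight, the typical exponent is strictly smaller than the average one.
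\end{abstract}

\section{Introduction}
Generalized low-density parity-check (GLDPC) codes originate in Tanner's extension \cite{Tanner} of Gallager's LDPC codes \cite{Gallager}. Their variable nodes (VNs) are repetition codes, and their check nodes (CNs) are linear block codes, called component codes. For a regular VN set and a hybrid CN set, Paolini, Flanagan, Chiani and Fossorier \cite[Theorem~1]{PFCF} gave a formula for the \emph{spectral shape} $G(\alpha)$, the exponent of the expected number of codewords of weight $\alpha n$. Doubly-generalized ensembles are treated in \cite{FPCF}.

An expectation bounds the spectrum of an individual code only from above, and its minimum distance only from below. For LDPC codes, the relation between typical and average spectra was studied by statistical physics methods in \cite{DMU}, and second moment arguments appear in \cite{BB,Rathi,Silas}. For long random component codes, the closest work is that of Barg, Mazumdar and Z\'emor \cite{BMZ}, which builds on \cite{BZ}. They place independent random codes of a single rate on a fixed expanding $q$-partite hypergraph and bound the expected spectrum from above \cite[Theorem~7]{BMZ}. They also observe that, at small weights, this bound is below the average over random hypergraphs. Their exponent is the single-rate case of the function $T$ used below. No matching lower bound on the spectrum, or upper bound on the distance, is given there.

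In this paper, the spectral shape of a \emph{typical} code in the ensemble of \cite{PFCF} is determined for every $q\ge2$ and almost all long component codes. The main step is a lower bound on the number of codewords of an exact weight. It shows that the exponent of \cite{BMZ} is the true one for Tanner codes, as the component length grows, and it extends this exponent to hybrid CN sets. It is also precise enough to give the next term of the expansion when the component lengths are equal. For mixtures of different rates, the exact-weight result needs an admissibility condition and the distance result needs a nondegeneracy condition. The result for the cumulative spectrum needs neither.

Several ideas are borrowed. Weighting the solutions in a second moment argument is due to Achlioptas and Peres \cite{AP}. Distributions with limited independence and random support were studied by Austrin and H{\aa}stad \cite{AH}, and limited independence was combined with expansion in \cite{BGMT}. The Gaussian comparison follows Dembo, Montanari and Sen \cite{DMS} and Sen \cite{Sen}. The argument developed here expands the weighted number of codewords over sets of CNs. Small sets are handled by expansion of the graph, and large sets by the randomness of the socket order at the CNs.

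\section{Preliminary Definitions}\label{sec:prelim}
The ensemble $\cM_n$ has $n$ VNs of degree $q\ge2$ and CN types $t\in I_c=\{1,\dots,n_c\}$. A fraction $\rho_t>0$ of the $qn$ edges is attached to CNs of type $t$. All these CNs use the same component code, the kernel of a binary $p_t\times s_t$ matrix $\mathbf H_t$, with weight enumerating function $A^{(t)}(z)=\sum_uA^{(t)}_uz^u$. The VN sockets are matched to the CN sockets uniformly at random. We denote by $m$ the number of CNs, by $N_w$ the number of codewords of weight $w$, and by $d_{\min}$ the minimum distance. Logarithms are natural and $h$ is the binary entropy function.

For component codes with minimum distance at least $2$ and no idle bits, Theorem~1 of \cite{PFCF} may be written as
\begin{equation}\label{eq:G}
G(\alpha)=\lim_{n\to\infty}\frac1n\log\E N_{\alpha n}
=(1-q)h(\alpha)+q\inf_{z>0}\Big[\sum_t\frac{\rho_t}{s_t}\log A^{(t)}(z)-\alpha\log z\Big].
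\end{equation}

We fix $q$, the $\rho_t$, and the normalized redundancies
\[
\kappa_t=\frac{p_t}{s_t}\log2,\qquad 0<\kappa_1\le\dots\le\kappa_{n_c}<\log2 .
\]
The design rate $R=1-q\sum_t\rho_tp_t/s_t$ is assumed positive. Put $s=\min_ts_t$, so that $m\le qn/s$.

The component codes are always fixed first, and then $n\to\infty$. \emph{With high probability} (w.h.p.) refers to this limit. A statement holds \emph{for almost all component codes} if, for all large $s$, it holds for all but a fraction $O(1/s)$ of the choices of $(\mathbf H_t)_{t\in I_c}$. Terms such as $O(s^{-1/2})$ and $o(s^{-1/2})$ are bounded by deterministic functions of $s$, and absorb terms which vanish as $n\to\infty$. Constants and exceptional sets may depend on $q$, $\rho_t$, $\kappa_t$ and $\alpha$.

\begin{definition}
For $0\le\sigma\le1$ let
\[
K(\sigma)=\min\Big\{\sum_t\kappa_t\sigma_t:\ 0\le\sigma_t\le\rho_t,\ \sum_t\sigma_t=\sigma\Big\},
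\]
and let $\phi(v,\alpha)=v\,h(\alpha/v)$. For $0<\alpha<1$ define
\begin{equation}\label{eq:T}
T(\alpha)=\max_{\alpha^{1/q}\le\sigma\le1}\big[\sigma^qh(\alpha/\sigma^q)-qK(\sigma)\big].
\end{equation}
Denote the maximizer by $\sigma_\alpha$, and put $\gamma_\alpha=\alpha/\sigma_\alpha^q$ and $\ell_\alpha=-\log(1-\gamma_\alpha)$. The weight $\alpha$ is \emph{admissible} if the function $\psi(\tau)=\tau^qh(\gamma_\alpha)-qK(\tau)$ satisfies
\begin{equation}\label{eq:adm}
\psi(\tau)<\psi(\sigma_\alpha)\qquad\text{for all }0<\tau<\sigma_\alpha .
\end{equation}
\end{definition}

Note that $K$ is convex and piecewise linear, with $qK(1)=(1-R)\log2$. The codewords described by \eqref{eq:T} are nonzero only at CNs holding a fraction $\sigma_\alpha$ of the sockets.

\begin{lemma}\label{lem:T}
Let $\alpha_c=1-e^{-\kappa_{n_c}}$. The following properties hold.
\begin{enumerate}
\item The maximizer $\sigma_\alpha$ is unique and continuous in $\alpha$, and it equals $1$ if and only if $\alpha\ge\alpha_c$. Moreover $0<\gamma_\alpha<1$ and $T'(\alpha)=h'(\gamma_\alpha)$.
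\item The number $\delta=\inf\{\alpha>0:T(\alpha)\ge0\}$ lies in $(0,1/2)$.
\item If $T(\alpha)>T(\alpha')$ for all $0<\alpha'<\alpha$, then $\alpha$ is admissible. If all $\kappa_t$ are equal, every $\alpha$ with $T(\alpha)\ge0$ is admissible.
\item If $\alpha$ is admissible, the left derivative $\kappa^*$ of $K$ at $\sigma_\alpha$ satisfies $\kappa^*<\sigma_\alpha^{q-1}h(\gamma_\alpha)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The derivative of $\phi(\sigma^q,\alpha)$ in $\sigma$ is $q\sum_{j\ge1}\alpha^j\sigma^{q-1-qj}/j$. It decreases strictly from $+\infty$ to $-q\log(1-\alpha)$. Strict concavity and the envelope theorem give 1).

Since $h(x)\le2\sqrt x$, the bracket in \eqref{eq:T} is at most $\sigma(2\sqrt\alpha-q\kappa_1)$. Also $T(1/2)\ge R\log2>0$. This gives 2).

The first part of 3) follows from $\psi(\tau)\le T(\gamma_\alpha\tau^q)$ and $\psi(\sigma_\alpha)=T(\alpha)$. In the second part, $\psi$ is strictly convex and $\psi(0)=0$.

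Finally, $\psi$ is always strictly convex just to the left of $\sigma_\alpha$. Hence \eqref{eq:adm} forces its left derivative at $\sigma_\alpha$ to be positive, which is 4).
\end{IEEEproof}

The second-order term involves the ground state energy of a mixed $p$-spin model with fixed magnetization.

\begin{definition}\label{def:P}
Write $\sigma=\sigma_\alpha$ and let $\kappa^*$ be the left derivative of $K$ at $\sigma$. Put $\sigma_-=\sum_{\kappa_t<\kappa^*}\rho_t$ and $\sigma_+=\sum_{\kappa_t\le\kappa^*}\rho_t$, so that $\sigma_-<\sigma\le\sigma_+$. Consider the sets $S$ of size $\lfloor\sigma m\rfloor$ with
\[
\{1,\dots,\lfloor\sigma_-m\rfloor\}\subseteq S\subseteq\{1,\dots,\lfloor\sigma_+m\rfloor\}.
\]
On these sets let $X_m$ be the centered Gaussian process with
\[
\E X_m(S)X_m(S')=m\,\xi\Big(\frac{|S\cap S'|}m-\frac{|S|^2}{m^2}\Big),\qquad
\xi(y)=\sum_{j=2}^q\binom qj\sigma^{2(q-j)}y^j .
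\]
Define $\sP_\alpha=\lim_{m\to\infty}m^{-1}\E\max_SX_m(S)$.
\end{definition}

It is shown in Appendix~\ref{app:gauss} that the limit exists, and that it is positive exactly when $\sigma_\alpha<\sigma_+$.

The \emph{skeleton} of a code in $\cM_n$ records the CN attached to each VN socket. Given the skeleton, the edges at each CN are assigned to the positions of its component code by a uniform bijection, independently for different CNs.

A CN $c$ of type $t$ has $s_c=s_t$ and $p_c=p_t$. For a set $S$ of CNs put
\[
s(S)=\sum_{c\in S}s_c,\qquad p(S)=\sum_{c\in S}p_c,\qquad \mu(S)=\frac{s(S)}{qn}.
\]
Thus $p(S)\log2\ge qnK(\mu(S))$. Let $V(S)$ be the set of VNs all of whose edges end in $S$. Let $v(S_1,\dots,S_q)$ be the fraction of VNs whose $j$th edge ends in $S_j$ for every $j$. An edge at a CN of $S$ is \emph{shared} (for $S$) if its VN has at least two edges to $S$.

\begin{lemma}\label{lem:graph}
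The skeleton has each of the following properties w.h.p.
\begin{enumerate}
\item For a constant $C_0=C_0(q)$ and all $S_1,\dots,S_q$,
\[
\Big|v(S_1,\dots,S_q)-\prod_j\mu(S_j)\Big|\le C_0\sqrt{\min_j\mu(S_j)/s}.
\]
\item For fixed $0<\epsilon<1$ and $s\ge4/\epsilon$, every $S$ with $\mu(S)\le b(\epsilon)$ has at most $\epsilon s(S)$ shared edges. Here $b(\epsilon)>0$ depends only on $\epsilon$ and $q$.
\item Only $o(n)$ VNs have two edges to the same CN.
\end{enumerate}
\end{lemma}

The proof is standard and is given in Appendix~\ref{app:graph}. From now on these properties are assumed, for the finitely many values of $\epsilon$ that are used.

\section{Typical Spectral Shape of Check-Hybrid GLDPC Codes}\label{sec:main}

\begin{theorem}[Typical spectral shape]\label{thm:main}
Let $0<\alpha<1$ and $w/n\to\alpha$. For almost all component codes, w.h.p.,
\[
\frac1n\log N_w\le T(\alpha)+O(s^{-1/2}).
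\]
If $\alpha$ is admissible and $T(\alpha)>0$, then for almost all component codes, w.h.p.,
\begin{equation}\label{eq:main1}
\frac1n\log N_w=T(\alpha)+O(s^{-1/2}).
\end{equation}
If in addition all component codes have length $s$, then
\begin{equation}\label{eq:main2}
\frac1n\log N_w=T(\alpha)+\ell_\alpha\sP_\alpha\sqrt{q/s}+o(s^{-1/2}).
\end{equation}
\end{theorem}

The proof reduces the count to an optimization on the skeleton. Define
\[
\Phi(S,\alpha)=\phi\Big(\frac{|V(S)|}n,\alpha\Big)-\frac{p(S)}n\log2,\qquad
D(S)=\frac{|V(S)|}n-\mu(S)^q,
\]
with $\Phi=-\infty$ if $|V(S)|<\alpha n$. Let $\cS_\alpha$ be the family of CN sets $S$ which contain every CN with $\kappa_t<\kappa^*$, contain no CN with $\kappa_t>\kappa^*$, and satisfy $0\le\sigma_\alpha qn-s(S)<\max_ts_t$. Put $D_\alpha=\max_{S\in\cS_\alpha}D(S)$. By Lemma~\ref{lem:graph}, $|D(S)|\le C_0s^{-1/2}$ for every $S$.

The first lemma is the first moment argument of \cite[Theorem~7]{BMZ}, applied conditionally on the skeleton.

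\begin{lemma}\label{lem:upper}
For almost all component codes, w.h.p., simultaneously for all $w\ge1$,
\[
\frac1n\log N_w\le\max_S\Phi(S,w/n)+O\Big(\frac{\log s}s\Big).
\]
Moreover, $N_w=0$ for $1\le w\le\alpha_0n$, where $\alpha_0>0$ does not depend on $s$.
\end{lemma}
\begin{IEEEproof}
By Markov's inequality, almost all component codes satisfy
\begin{equation}\label{eq:local}
A^{(t)}_u\le s_t^2\,2^{-p_t}\binom{s_t}u\qquad(u\ge1).
\end{equation}
Let $S$ be the set of CNs adjacent to the support of a word $x$. Then this support lies in $V(S)$. Given the skeleton, $x$ is a codeword with probability at most $2^{-p(S)}\prod_cs_c^2$. The conditional mean of $N_w$ is therefore at most $2^m\big(\prod_cs_c^2\big)\exp(n\max_S\Phi(S,w/n))$. Markov's inequality with a factor $n^2$ gives the first claim.

Fix $0<\delta_0<1/2$ with $h(\delta_0)<\kappa_1$. By \eqref{eq:local}, for large $s$ the component codes have relative distance greater than $\delta_0$. If $x$ is a nonzero codeword, more than $\delta_0s(S)$ edges join $S$ to its support, and all of them are shared. Hence $\mu(S)>b(\delta_0)$, and the weight of $x$ exceeds $\delta_0b(\delta_0)n$.
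\end{IEEEproof}

The converse is the main step. It is proved in Section~\ref{sec:lower}.

\begin{lemma}\label{lem:lower}
Let $\alpha$ be admissible. There are $\eta,C>0$ such that the following holds for almost all component codes. Let $S\in\cS_\alpha$ and an integer $w$ with $|w/n-\alpha|\le\eta$ be chosen as functions of the skeleton. Then, w.h.p.,
\[
\Phi(S,w/n)\ge\frac Cs\quad\Longrightarrow\quad\frac1n\log N_w\ge\Phi(S,w/n)-\frac Cs .
\]
\end{lemma}

\begin{lemma}\label{lem:opt}
We have $\max_S\Phi(S,\alpha)=T(\alpha)+O(s^{-1/2})$, uniformly on compact subsets of $(0,1)$. For fixed $\alpha$ and $\alpha'=\alpha+O(s^{-1/2})$, the maximum of $\Phi(S,\alpha')$, taken either over all $S$ or over $\cS_\alpha$, equals
\[
T(\alpha')+\ell_\alpha D_\alpha+o(s^{-1/2}).
\]
\end{lemma}
\begin{IEEEproof}
The partial derivatives of $\phi$ at $(\sigma_\alpha^q,\alpha)$ are $\ell_\alpha$ and $h'(\gamma_\alpha)=T'(\alpha)$. Taylor expansion gives the formula for the maximum over $\cS_\alpha$.

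Now let $S$ be an unrestricted maximizer, and let $\sigma_t$ be the value of $\mu$ on its type-$t$ part. By compactness, as $s\to\infty$ the vector $(\sigma_t)$ approaches the set of maximizers of $\phi((\sum_t\sigma_t)^q,\alpha)-q\sum_t\kappa_t\sigma_t$. These are the vectors of sum $\sigma_\alpha$ which attain $K(\sigma_\alpha)$. Hence $\mu(S\triangle S^*)=o(1)$ for some $S^*\in\cS_\alpha$. The mean value theorem gives
\[
\Phi(S,\alpha')\le T(\alpha')+(\ell_\alpha+o(1))D(S).
\]
By continuity of $\sigma_\alpha$, this estimate is uniform for $\alpha'=\alpha$ in a compact set, which proves the first claim.

Finally, replace $S$ by $S^*$ in one argument of $v$ at a time. Lemma~\ref{lem:graph} gives
\[
|D(S)-D(S^*)|\le2qC_0\sqrt{\mu(S\triangle S^*)/s}=o(s^{-1/2}),
\]
which proves the second claim.
\end{IEEEproof}

\begin{lemma}\label{lem:gauss}
If $s_t=s$ for all $t$, then $D_\alpha=\sP_\alpha\sqrt{q/s}+O(s^{-2/3})$ w.h.p.
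\end{lemma}

This lemma is proved in Appendix~\ref{app:gauss}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:upper} and \ref{lem:opt} give
\[
\frac1n\log N_w\le T(\alpha)+\ell_\alpha D_\alpha+o(s^{-1/2}).
\]
If $\alpha$ is admissible and $T(\alpha)>0$, apply Lemma~\ref{lem:lower} to a maximizer of $\Phi(\cdot,w/n)$ in $\cS_\alpha$. By Lemma~\ref{lem:opt}, this gives the reverse inequality. Now \eqref{eq:main1} follows from $D_\alpha=O(s^{-1/2})$, and \eqref{eq:main2} from Lemma~\ref{lem:gauss}.
\end{IEEEproof}

\begin{corollary}[Cumulative spectrum]
Let $0<\alpha<1$. For almost all component codes, w.h.p.,
\[
\frac1n\log\sum_{0\le w\le\alpha n}N_w=\max\Big\{0,\sup_{0<\alpha'\le\alpha}T(\alpha')\Big\}+O(s^{-1/2}).
\]
\end{corollary}
\begin{IEEEproof}
The upper bound follows from Lemmas~\ref{lem:upper} and \ref{lem:opt}. If the supremum is positive, its smallest maximizer is admissible by Lemma~\ref{lem:T}, and Theorem~\ref{thm:main} applies there. Otherwise the zero codeword gives the lower bound.
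\end{IEEEproof}

\begin{theorem}[Typical minimum distance]\label{thm:dist}
Let $\delta$ be the first zero of $T$, and assume $\gamma_\delta\ne1/2$. For almost all component codes, w.h.p., $d_{\min}/n=\delta+O(s^{-1/2})$. If all component codes have length $s$, then
\[
\frac{d_{\min}}n=\delta-\frac{\ell_\delta\,\sP_\delta}{h'(\gamma_\delta)}\sqrt{\frac qs}+o(s^{-1/2}).
\]
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:T}, $\delta$ is admissible and $T'(\delta)=h'(\gamma_\delta)>0$. Hence $T(\alpha')\le-a(\delta-\alpha')$ for $\alpha_0\le\alpha'\le\delta$, with some $a>0$. For a large constant $C_1$, Lemmas~\ref{lem:upper} and \ref{lem:opt} then exclude all nonzero weights up to $(\delta-C_1s^{-1/2})n$.

Put $\alpha_1=\delta-\ell_\delta D_\delta/h'(\gamma_\delta)$. For $\alpha'=\delta+O(s^{-1/2})$, both maxima in Lemma~\ref{lem:opt} equal
\[
h'(\gamma_\delta)(\alpha'-\alpha_1)+o(s^{-1/2}).
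\]
Fix $\epsilon>0$ and let $s$ be large. Lemma~\ref{lem:upper} excludes the remaining weights up to $(\alpha_1-\epsilon s^{-1/2})n$. Lemma~\ref{lem:lower} gives a codeword of weight $\lceil(\alpha_1+\epsilon s^{-1/2})n\rceil$. Thus $d_{\min}/n=\alpha_1+o(s^{-1/2})$. The two claims follow from $D_\delta=O(s^{-1/2})$ and Lemma~\ref{lem:gauss}.
\end{IEEEproof}

For Tanner codes the extra conditions disappear and $\delta$ has a closed form. The ratio
\[
\frac{h(\gamma)}{-\log(1-\gamma)}=1-\gamma+\frac{\gamma}{-\log(1-\gamma)}\log\frac1\gamma
\]
decreases from $\infty$ to $1$ on $(0,1/2]$. Let $\beta_q$ be the point at which it equals $q$, and put $R_q=1-h(\beta_q)/\log2$. Let $\delta_{\rm GV}(R)<1/2$ be the Gilbert--Varshamov distance, the root of $h(x)=(1-R)\log2$.

\begin{corollary}[Tanner codes]\label{cor:tanner}
Suppose that all $\kappa_t$ are equal. Then the hypotheses of \eqref{eq:main1} hold whenever $T(\alpha)>0$, and Theorem~\ref{thm:dist} applies with
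\[
\delta=\begin{cases}
\delta_{\rm GV}(R),&R\le R_q,\\[1mm]
\beta_q\Big(\dfrac{1-R}{1-R_q}\Big)^{q/(q-1)},&R>R_q .
\end{cases}
\]
Moreover, $\sP_\delta>0$ if and only if $R>R_q$.
\end{corollary}
\begin{IEEEproof}
Admissibility is given by Lemma~\ref{lem:T}. We have $T(\alpha)\ge0$ exactly when $\alpha=\sigma^q\gamma$ for some $\sigma,\gamma\in(0,1]$ with $\sigma^{q-1}h(\gamma)\ge(1-R)\log2$. Hence
\[
\delta=\min_{\delta_{\rm GV}(R)\le\gamma\le1/2}\gamma\Big(\frac{(1-R)\log2}{h(\gamma)}\Big)^{q/(q-1)} .
\]
The derivative in $\gamma$ has the sign of $-q\log(1-\gamma)-h(\gamma)$. So $\gamma_\delta=\max\{\beta_q,\delta_{\rm GV}(R)\}<1/2$, which gives the formula. Finally, $\sigma_\delta<\sigma_+=1$ exactly when $R>R_q$.
\end{IEEEproof}

\section{Lower Bound on the Number of Codewords}\label{sec:lower}
In this section Lemma~\ref{lem:lower} is proved. Fix an admissible $\alpha$ and write
\[
\sigma=\sigma_\alpha,\qquad\gamma=\gamma_\alpha,\qquad\theta=\sigma^{q-1},\qquad L=2/\min\{\gamma,1-\gamma\}.
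\]
Small positive constants are chosen in the order $\zeta,\lambda,b_0,\epsilon,b_1,b_2,\eta$, each in terms of the earlier ones, and then $s$ is taken large. The positive constants $a_0,\dots,a_4$ depend on neither $\eta$ nor $s$.

\subsection{Weights on a Shortened Component Code}
Consider a type with $\kappa_t\le\kappa^*$. In this subsection we write $s,p,\mathbf H$ for $s_t,p_t,\mathbf H_t$.

Let $J$ be a set of $k$ positions with $|k/s-\theta|\le2\eta$. Let $\mathcal C_J\subseteq\{0,1\}^J$ be the kernel of the submatrix of $\mathbf H$ with columns in $J$. A word $x\in\{0,1\}^J$ is \emph{typical} if its weight $|x|$ satisfies $\big||x|/k-\gamma\big|\le\zeta$. A pair $(x,y)$ is \emph{typical} if both words are typical and the fraction of positions with $x_i=y_i=1$ is within $\zeta$ of $\gamma^2$. An \emph{orbit} is an orbit of ordered pairs under the permutations of $J$.

By Lemma~\ref{lem:T}, $\kappa_t<\theta h(\gamma)$. Also $h(2\gamma(1-\gamma))\ge h(\gamma)$. We may therefore choose $\zeta<\gamma(1-\gamma)/4$ and $a_0>0$ so that, for small $\eta$ and large $s$,
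\begin{equation}\label{eq:sizes}
\binom ku\ge2^pe^{5a_0s},\qquad|\mathcal O|\ge4^pe^{5a_0s}.
\end{equation}
Here $u$ is the weight of any typical word, or of the sum of any typical pair, and $\mathcal O$ is any orbit of typical pairs.

\begin{definition}
The set $J$ is \emph{good} if the following hold.
\begin{enumerate}
\item Let $\mathcal X$ be the set of words with a given typical weight and with given values in at most $2\lambda s$ given positions. Then $|\mathcal X\cap\mathcal C_J|=(1\pm e^{-a_0s})2^{-p}|\mathcal X|$.
\item For every orbit $\mathcal O$ of typical pairs, $|\mathcal O\cap\mathcal C_J^2|=(1\pm e^{-a_0s})4^{-p}|\mathcal O|$.
\item For every orbit $\mathcal O$ of pairs of distinct nonzero words, $|\mathcal O\cap\mathcal C_J^2|\le e^{3h(\eta)s}4^{-p}|\mathcal O|$.
\end{enumerate}
A set $J$ with $\big||J|/s-\theta\big|\le\eta$ is \emph{robust} if every set obtained from it by deleting at most $\eta s$ positions is good.
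\end{definition}

\begin{lemma}\label{lem:robust}
For almost all $\mathbf H$ and every $k\le s$ with $|k/s-\theta|\le\eta$, all but a fraction $1/s$ of the $k$-sets are robust.
\end{lemma}
\begin{IEEEproof}
Fix $J$ and take $\mathbf H$ uniform. A subspace of dimension $j$ lies in $\mathcal C_J$ with probability $2^{-jp}$. In particular, the events $x\in\mathcal C_J$ for $x\ne0$ are pairwise independent.

If $\lambda$ is small, there are at most $e^{a_0s/2}$ sets $\mathcal X$, and each has size at least $2^pe^{4a_0s}$. By Chebyshev's inequality, each violates 1) with probability at most $e^{-2a_0s}$.

For 2), the indicators of two pairs in $\mathcal O$ are independent unless their spans meet nontrivially. Given $(x,y)$, at most six pairs have the same span. Otherwise, a nontrivial intersection requires one of $x',y',x'+y'$ to equal one of $x,y,x+y$. By symmetry and \eqref{eq:sizes}, at most $9|\mathcal O|2^{-p}e^{-5a_0s}$ pairs $(x',y')$ have this property, and the joint probability is then $8^{-p}$. The variance of $|\mathcal O\cap\mathcal C_J^2|$ is thus at most $15e^{-5a_0s}$ times its squared mean.

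For 3), use Markov's inequality. There are at most $(s+1)^3$ orbits. So for small $\eta$ and large $s$, the set $J$ fails to be good with probability at most $e^{-2h(\eta)s}$. There are at most $e^{h(\eta)s}$ possible deletions, so a given set fails to be robust with probability at most $e^{-h(\eta)s}$. Markov's inequality and a union bound over $k$ complete the proof.
\end{IEEEproof}

Let $|\gamma'-\gamma|\le\zeta/4$, and let $\nu$ denote the product Bernoulli$(\gamma')$ measure on any set of coordinates. The functions
\[
\chi_Q(x)=\prod_{i\in Q}\frac{x_i-\gamma'}{\sqrt{\gamma'(1-\gamma')}}
\]
are orthonormal for $\nu$, and $|\chi_Q|\le L^{|Q|}$.

\begin{lemma}\label{lem:weights}
If $J$ is good, there is a function $f:\{0,1\}^J\to[0,2^{p+1}]$, supported on the typical words of $\mathcal C_J$, such that
\begin{equation}\label{eq:orth}
\E_\nu[(f-1)\chi_Q]=0\qquad\text{for all }|Q|\le\lambda s .
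\end{equation}
Moreover, for a uniform permutation $\pi$ of $J$, the kernel $\Delta(x,y)=\E_\pi[(f(\pi x)-1)(f(\pi y)-1)]$ satisfies
\begin{equation}\label{eq:kernel}
|\Delta(x,y)|\le\begin{cases}
2^{p+1}&\text{if $x=y$ and $x$ is typical},\\
e^{-a_1s}&\text{if $(x,y)$ is a typical pair},\\
e^{4h(\eta)s}&\text{otherwise}.
\end{cases}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $f_0$ be $2^p$ times the indicator of the typical words of $\mathcal C_J$. Property 1) and Hoeffding's inequality give
\[
|\E_\nu[f_0g]-\E_\nu g|\le e^{-3a_1s}\|g\|_\infty
\]
for every $g$ depending on at most $2\lambda s$ positions. Here $0<a_1<a_0/3$ does not depend on $\lambda$. Choose $\lambda$ so that also $h(\lambda)+3\lambda\log L\le a_1$.

Let $\mathbf M$ be the matrix with entries $\E_\nu[f_0\chi_Q\chi_{Q'}]$, for $|Q|,|Q'|\le\lambda s$. In the $\ell^1$ operator norm,
\[
\|\mathbf M-\mathbf I\|\le e^{h(\lambda)s}L^{2\lambda s}e^{-3a_1s}\le1/2 .
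\]
Solve $\mathbf M\mathbf r=\mathbf e_\emptyset$ and put $f=f_0\sum_Qr_Q\chi_Q$. Then \eqref{eq:orth} holds. Since $\|\mathbf r-\mathbf e_\emptyset\|_1\le2\|\mathbf M-\mathbf I\|$, we have $f=(1\pm2e^{-2a_1s})f_0$ pointwise.

By 1), $\E_\pi f(\pi x)=1+O(e^{-2a_1s})$ for typical $x$, and this mean is zero for other $x$. The mean of $f(\pi x)f(\pi y)$ is $(1+o(1))2^p$ in the first case of \eqref{eq:kernel}. It is $1+O(e^{-2a_1s})$ in the second case, by 2). It is at most $2e^{3h(\eta)s}$ in the third case, by 3). Expanding $\Delta$ gives \eqref{eq:kernel}.
\end{IEEEproof}

\subsection{The Weighted Count}
From here on, $s$ again denotes $\min_ts_t$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:lower}]
Fix component codes as in Lemma~\ref{lem:robust} and a skeleton as in Lemma~\ref{lem:graph}. This fixes $S$ and $w$.

\emph{Step 1: removal of exceptional CNs.} For $c\in S$ let $J_c^0$ be the set of code positions whose edges lead to $V(S)$. Let $B_0$ consist of the CNs $c\in S$ for which one of the following holds:
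\begin{itemize}
\item $\big||J^0_c|/s_c-\theta\big|>\eta$;
\item $J_c^0$ has a size in the allowed range but is not robust;
\item $c$ is joined to some VN by two edges.
\end{itemize}

By Lemma~\ref{lem:graph}, any $B\subseteq S$ sends $qn\big(\mu(B)\mu(S)^{q-1}\pm C_0\sqrt{\mu(B)/s}\big)$ edges to $V(S)$. Apply this to the CNs with $|J_c^0|$ too large, and to those with $|J_c^0|$ too small. In both cases $\eta\mu(B)/2\le C_0\sqrt{\mu(B)/s}$, so $\mu(B)=O(1/s)$. The sets $J^0_c$ are independent and uniform with prescribed sizes, so the second class has measure at most $2/s$ w.h.p. The measure of the third class vanishes as $n\to\infty$. Thus $\mu(B_0)=O(1/s)$ w.h.p.

Remove $B_0$ from $S$. Then remove, one at a time, any CN $c$ with more than $\eta s_c$ edges to VNs adjacent to removed CNs. At each stage the removed set $B$ has at least $\eta(s(B)-s(B_0))$ shared edges. As long as $\mu(B)\le b(\eta/2)$, this implies $s(B)\le2s(B_0)$. For large $s$ and $n$, the latter bound therefore holds throughout.

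Let $S'$ be the remaining set, and put $V'=V(S')$, $N=|V'|$ and $\gamma'=w/N$. Then $N=|V(S)|-O(n/s)$, and for large $s$ we have $\gamma'=\gamma+O(\eta)$, with a constant independent of $\eta$. Also
\begin{equation}\label{eq:Phiprime}
\Phi':=\frac{Nh(\gamma')-p(S')\log2}n\ge\Phi(S,w/n)-O(1/s).
\end{equation}
For $c\in S'$, the set $J_c$ of positions leading to $V'$ is good, because $J^0_c$ is robust.

Condition on the sets $J_c^0$, which determine $S'$, and then on the sets $J_c$. The bijections between $J_c$ and the neighbors of $c$ in $V'$ are still independent and uniform. They are the only remaining randomness.

For $x\in\{0,1\}^{V'}$ let $x_c\in\{0,1\}^{J_c}$ be the word seen by $c$. Let $f_c$ and $\Delta_c$ be given by Lemma~\ref{lem:weights}, and write
\[
F(x)=\prod_{c\in S'}f_c(x_c)=\sum_{B\subseteq S'}F_B(x),\qquad F_B(x)=\prod_{c\in B}(f_c(x_c)-1).
\]
If $F(x)\ne0$, then $x$ extended by zeros is a codeword.

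Put $\epsilon_0=\min\{a_0/\log L,\kappa_1/2\}$ and $b_0=\min\{b(\epsilon_0),\sigma/4\}$. By \eqref{eq:adm}, we can choose $\epsilon>0$ with
\begin{equation}\label{eq:gap}
\psi(\sigma)-\psi(\tau)\ge2\epsilon\log L\qquad(b_0\le\tau\le\sigma-b_0).
\end{equation}
For $U\subseteq S'$ let $\Lambda(U)=V'\setminus V(S'\setminus U)$, the set of neighbors of $U$ in $V'$. Let $W$ be the set of $x\in\{0,1\}^{V'}$ of weight $w$ whose weight on every $\Lambda(U)$ is within $\epsilon n$ of $\gamma'|\Lambda(U)|$. Hoeffding's inequality gives
\begin{equation}\label{eq:W}
\nu\{|x|=w,\ x\notin W\}\le2^{m+1}e^{-2\epsilon^2n}.
\end{equation}
We estimate $Y_B=\E_\nu[F_B\one_W]$ separately for small and large $B$.

\emph{Step 2: small sets.} Let $0<\mu(B)\le b_1$. We take $b_1\le b(\lambda/2)$ so small that at least $N/2$ VNs of $V'$ are not adjacent to $B$.

By \eqref{eq:orth}, $f_c-1$ is a combination of the $\chi_Q$ with $|Q|>\lambda s_c$. There are at most $2^{s_c}$ terms, and each coefficient has modulus at most $2^{s_c}$. For each resulting term $\prod_{c\in B}\chi_{Q_c}$ of $F_B$, the expectation against $e^{i\omega|x|}$, with $|\omega|\le\pi$, factors over the VNs. The factors are bounded as follows.
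\begin{itemize}
\item At least $\lambda s(B)/2$ of the edges in the sets $Q_c$ are not shared. The VN of each contributes a factor of modulus $\sqrt{\gamma'(1-\gamma')}\,|e^{i\omega}-1|\le\min\{1,|\omega|\}$.
\item The other VNs adjacent to $B$ contribute at most $L^{s(B)}$ in total.
\item Each remaining VN contributes $|1-\gamma'+\gamma'e^{i\omega}|$.
\end{itemize}
Hence
\begin{equation}\label{eq:fourier}
\big|\E_\nu[F_Be^{i\omega|x|}]\big|\le\big(4L\min\{1,|\omega|\}^{\lambda/2}\big)^{s(B)}e^{-a_2\omega^2n}.
\end{equation}

Put $\omega_0=(4L)^{-4/\lambda}$. If $|\omega|\le\omega_0$ and $s\ge12/\lambda$, the first factor on the right is at most $|\omega|^{3|B|}$. For large $s$, the sum of \eqref{eq:fourier} over the nonempty small sets is then at most
\[
\big((1+|\omega|^3)^m-1\big)e^{-a_2\omega^2n}\le m|\omega|^3e^{-a_2\omega^2n/2},
\]
whose integral is $O(1/n)$. If $|\omega|>\omega_0$, the sum is at most $2^m(4L)^{qb_1n}e^{-a_2\omega_0^2n}$.

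By \eqref{eq:W}, replacing $\one_{\{|x|=w\}}$ by $\one_W$ changes the sum over all small sets by at most $2^{2m+1}2^{qb_1n}e^{-2\epsilon^2n}$. The last two bounds are exponentially small in $n$ when $b_1$ is small and $s$ is large. Fourier inversion, with the term $B=\emptyset$ included, now gives
\begin{equation}\label{eq:small}
\sum_{\mu(B)\le b_1}Y_B=\nu\{|x|=w\}+O(1/n)\ge2/n .
\end{equation}
The last inequality holds because $w=\gamma'N$, so that $\nu\{|x|=w\}$ has order $n^{-1/2}$. Note that \eqref{eq:small} holds for every choice of the bijections.

\emph{Step 3: large sets.} Let $\mu(B)>b_1$. Averaging over the bijections gives
\begin{equation}\label{eq:second}
\E Y_B^2=\E_{\nu\otimes\nu}\Big[\one_W(x)\one_W(y)\prod_{c\in B}\Delta_c(x_c,y_c)\Big].
\end{equation}
Let $U=U(x,y)$ be the set of $c\in B$ for which $x_c=y_c$ and this word is typical. Let $g_c=e^{-a_1s_c}$ if $(x_c,y_c)$ is a typical pair, and $g_c=1$ otherwise. These quantities do not depend on the bijections. By \eqref{eq:kernel},
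\begin{equation}\label{eq:product}
\prod_{c\in B}|\Delta_c|\le2^{m+p(U)}e^{4h(\eta)s(S'\setminus U)}\prod_{c\in B}g_c .
\end{equation}
We split \eqref{eq:second} into four cases according to $U$.

\emph{(i) $\mu(U)<b_2$.} Finner's inequality \cite{Finner} states that $\E\prod_cg_c\le\prod_c\|g_c\|_q$ for nonnegative functions of independent variables, provided that each variable enters at most $q$ of the functions. Here the variables are the pairs of bits at the VNs. By Hoeffding's inequality, $(x_c,y_c)$ is typical except with probability exponentially small in $s_c$. Thus $\|g_c\|_q\le e^{-a_3s_c}$. With $b_2=\min\{b_0,a_3b_1/2\}$, the total contribution of this case is at most
\[
2^m\exp\big(qn(4h(\eta)-a_3b_1/2)\big).
\]

In the other cases we use $g_c\le1$, fix $U$, and bound
\[
Z(U)=2^{p(U)}(\nu\otimes\nu)\{x,y\in W:\ U(x,y)=U\}.
\]
On this event, $y$ agrees with $x$ on $\Lambda(U)$. So $Z(U)\le2^{p(U)}\max_x\nu(x_{\Lambda(U)})$, where $x$ ranges over the words of $W$ which are typical at every CN of $U$. Put $\tau=\mu(S'\setminus U)$.

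\emph{(ii) $b_2\le\mu(U)\le b_0$.} By \eqref{eq:sizes}, a typical word has $\nu(x_c)\le2^{-p_c}e^{-5a_0s_c}$. Since $U$ has at most $\epsilon_0s(U)$ shared edges,
\[
\nu(x_{\Lambda(U)})\le L^{\epsilon_0s(U)}\prod_{c\in U}\nu(x_c).
\]
Hence $Z(U)\le e^{-4a_0s(U)}\le e^{-4a_0qb_2n}$.

\emph{(iii) $\mu(U)>b_0$ and $\tau>b_0$.} Here $\tau\le\sigma-b_0$. Lemma~\ref{lem:graph} gives $|\Lambda(U)|/n=\sigma^q-\tau^q+O(s^{-1/2})$. Since $x\in W$,
\[
\log\nu(x_{\Lambda(U)})\le-|\Lambda(U)|h(\gamma')+\epsilon n\log L .
\]
Also $p(U)\log2\le(p(S)-p(S'\setminus U))\log2\le qn(K(\sigma)-K(\tau))$. By \eqref{eq:gap}, for small $\eta$ and large $s$,
\[
\frac1n\log Z(U)\le\psi(\tau)-\psi(\sigma)+\epsilon\log L+O(\eta)+O(s^{-1/2})\le-\frac\epsilon2\log L .
\]

\emph{(iv) $\tau\le b_0$.} Every VN of $V(S'\setminus U)$ carries shared edges of $S'\setminus U$, so $|V(S'\setminus U)|\le\epsilon_0s(S'\setminus U)$. Given $x$, there are at most $2^{|V(S'\setminus U)|}$ choices of $y\in W$, each of mass $e^{-Nh(\gamma')}$. Hence
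\[
Z(U)\le e^{-n\Phi'}2^{|V(S'\setminus U)|-p(S'\setminus U)}\le e^{-n\Phi'}e^{-\kappa_1s(S'\setminus U)/2}.
\]

For small $\eta$, the factor $e^{4h(\eta)s(S'\setminus U)}$ in \eqref{eq:product} is absorbed in each of the four cases. Summing over $U$ gives $\E Y_B^2\le4^m(e^{-a_4n}+e^{-n\Phi'})$. Therefore
\[
\E\sum_{\mu(B)>b_1}|Y_B|\le4^m\big(e^{-a_4n/2}+e^{-n\Phi'/2}\big).
\]
By \eqref{eq:Phiprime}, the hypothesis $\Phi(S,w/n)\ge C/s$ gives $\Phi'\ge4q/s$ if $C$ is large. Since $m\le qn/s$, the right-hand side is then exponentially small in $n$, for large $s$.

\emph{Step 4: conclusion.} By Markov's inequality and \eqref{eq:small}, $\E_\nu[F\one_W]\ge1/n$ w.h.p. On the other hand,
\[
\E_\nu[F\one_W]\le N_w\,e^{-Nh(\gamma')}2^{m+p(S')}=N_w\,2^me^{-n\Phi'} .
\]
Together with \eqref{eq:Phiprime}, this proves the lemma.
\end{IEEEproof}

\section{Comparison with the Average Spectral Shape}
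The next result locates the weights $\alpha\le1/2$ at which \eqref{eq:G} and \eqref{eq:T} differ to leading order. For a single rate, the difference was observed in \cite{BMZ}.

\begin{theorem}[Gap between average and typical shapes]\label{thm:gap}
If $0<\alpha<\alpha_c$, then for all component codes to which \eqref{eq:G} applies,
\[
G(\alpha)-T(\alpha)\ge q\phi(\sigma_\alpha,\alpha)-(q-1)h(\alpha)-\phi(\sigma_\alpha^q,\alpha)>0 .
\]
If $\alpha_c\le\alpha\le1/2$, then $T(\alpha)=h(\alpha)-(1-R)\log2$, and $G(\alpha)=T(\alpha)+O(s^{-1}\log s)$ for almost all component codes.
\end{theorem}
\begin{IEEEproof}
A component code without idle bits has mean weight $s_t/2$. So for $\alpha\le1/2$, the infimum in \eqref{eq:G} is attained at some $z\le1$. There, $A^{(t)}(z)\ge1$, and the MacWilliams identity gives $A^{(t)}(z)\ge2^{-p_t}(1+z)^{s_t}$. The sum in \eqref{eq:G} is thus at least $\sigma\log(1+z)-K(\sigma)$ for every $\sigma\in[\alpha,1]$. Minimizing over $z$ yields
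\begin{equation}\label{eq:Glower}
G(\alpha)\ge q\phi(\sigma,\alpha)-(q-1)h(\alpha)-qK(\sigma).
\end{equation}
Taking $\sigma=\sigma_\alpha$ gives the stated lower bound.

The function $k(y)=\phi(e^{-y},\alpha)$ has derivative $-\sum_{j\ge1}\alpha^je^{(j-1)y}/j$, so it is strictly concave. Hence $qk(y)>(q-1)k(0)+k(qy)$ at $y=-\log\sigma_\alpha$, which is positive for $\alpha<\alpha_c$.

For $\alpha\ge\alpha_c$ we have $\sigma_\alpha=1$, and \eqref{eq:Glower} gives $G(\alpha)\ge T(\alpha)$. At $z=\alpha/(1-\alpha)$ we have $2^{-p_t}(1+z)^{s_t}\ge1$. So \eqref{eq:local} gives $A^{(t)}(z)\le(1+s_t^2)2^{-p_t}(1+z)^{s_t}$, and substitution in \eqref{eq:G} gives the upper bound.
\end{IEEEproof}

Note that the lower bound on the gap does not depend on $s$. Hence, for $\alpha<\alpha_c$ and almost all component codes, $N_{\alpha n}$ is w.h.p. exponentially smaller than its mean.

\section{Examples}
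\begin{example}[Tanner codes with $q=2$]\label{ex:1}
Here $\beta_2\approx0.2415$ and $R_2\approx0.2025$. For $R>R_2$, Corollary~\ref{cor:tanner} gives $\delta\approx0.3797(1-R)^2$. Thus $\delta\approx0.0949$ at $R=0.5$ and $\delta\approx0.00380$ at $R=0.9$. These values appear as lower bounds in \cite{BMZ}. By Theorem~\ref{thm:dist}, they are the true relative distances in $\cM_n$, for almost all component codes, as $s\to\infty$.

By contrast, \eqref{eq:Glower} with $\sigma=\alpha/\alpha_c$ shows that $\alpha^*=\inf\{\alpha>0:G(\alpha)\ge0\}$ is at most $0.0928$ and $0.00338$, respectively. At $R=0.9$ and large $s$, the true distance thus exceeds the estimate $\alpha^*$ of \cite{PFCF} by more than $12\%$.
\end{example}

\begin{example}[The Parisi constant]
Let $q=2$, $n_c=1$ and $\alpha=\gamma/4$, where $\gamma=1-2^{R-1}$. Then $\sigma_\alpha=1/2$, $\gamma_\alpha=\gamma$ and $\ell_\alpha=(1-R)\log2$. Moreover $T(\alpha)=h(\gamma)/4-\ell_\alpha/2$, which is positive when $\gamma<\beta_2$, that is, when $R>(1+R_2)/2$.

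The process $X_m$ is now the Sherrington--Kirkpatrick Hamiltonian on balanced configurations, divided by $\sqrt8$. The ground state energy of that Hamiltonian is the Parisi constant $\sP_*\approx0.7632$ \cite{DMS}. So, for almost all component codes, w.h.p.,
\[
\frac1n\log N_{\lfloor\alpha n\rfloor}=\frac{h(\gamma)}4-\frac{(1-R)\log2}2\Big(1-\frac{\sP_*}{\sqrt s}\Big)+o(s^{-1/2}).
\]
\end{example}

\begin{example}[Check-hybrid ensemble]
Let $q=2$ and $\rho_1=\rho_2=1/2$, with component rates $0.9$ and $0.7$, so that $R=0.6$. We have $K(\sigma)\ge\kappa_1\sigma$, with equality for $\sigma\le1/2$. The Tanner ensemble with component rate $0.9$ has $\sigma_\delta\approx0.251<1/2$. The hybrid ensemble therefore has the same $\delta\approx0.0152$, with $\gamma_\delta=\beta_2$. A Tanner ensemble of rate $0.6$ has $\delta\approx0.061$. In general $K(\sigma)\le\sigma K(1)$, so at fixed $q$ and $R$, mixing component rates never increases $\delta$.
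\end{example}

\section{Conclusion}
For almost all long component codes, the average spectral shape of variable-regular check-hybrid GLDPC ensembles has been replaced by a two-sided estimate valid for almost every code in the ensemble. It covers the cumulative spectrum, the admissible exact weights of positive exponent and, when $\gamma_\delta\ne1/2$, the minimum distance. For equal component lengths, the second-order term of the last two has also been found. Short component codes and stopping sets have not been treated, and at an inadmissible exact weight only the upper bound has been proved.

\appendices
\section{Expansion of the Skeleton}\label{app:graph}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:graph}]
For 1), suppose that $S_1$ has the smallest measure $\mu_1>0$. The count $nv(S_1,\dots,S_q)$ has mean $n\prod_j\mu(S_j)+O(\mu_1)$. It is determined by exposing the edges at $S_1$ and the other edges of the VNs so reached, which takes at most $q^2n\mu_1$ steps. Switching two edges changes the count by at most $2$. By Azuma's inequality, a deviation of $Cn\sqrt{\mu_1/s}$ has probability at most $2\exp(-C^2n/(8q^2s))$. There are at most $2^{q^2n/s}$ choices of the sets, so a large $C$ suffices.

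For 2), let $s(S)=k$ and $\beta=k/(qn)\le1/(2q)$. Expose the $k$ edges of $S$ in turn. Each meets a previously reached VN with conditional probability at most $2q\beta$. More than $\epsilon k$ shared edges require more than $\epsilon k/2$ such steps, which has probability at most $2^k(2q\beta)^{\epsilon k/2}$. The number of sets with $s(S)=k$ is at most
\[
\sum_{j\le k/s}\binom mj\le\beta^{-k/s}(1+\beta)^m\le(e/\beta)^{k/s}.
\]
For $s\ge4/\epsilon$, the failure probability is therefore at most $\sum_{1\le k\le bqn}\big(C(k/qn)^{\epsilon/4}\big)^k$, with $C=C(q)$. This tends to zero if $Cb^{\epsilon/4}\le1/2$.

For 3), the expected number of such VNs is bounded as $n\to\infty$.
\end{IEEEproof}

\section{The Second-Order Term}\label{app:gauss}
We use the Sudakov--Fernique inequality in the following form. Let $X$ and $Y$ be centered Gaussian processes on at most $2^m$ points. If $\E(X_i-X_j)^2\ge\E(Y_i-Y_j)^2-O(1)$ for all $i,j$, then $\E\max X\ge\E\max Y-O(\sqrt m)$. This follows from the usual form by adding independent Gaussian variables of bounded variance to $X$.

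\emph{Existence of $\sP_\alpha$.} The argument is that of Guerra and Toninelli \cite{GT}. Put $E_m=\E\max X_m=O(m)$. Take index sets of $X_{m_1}$ and $X_{m_2}$, and let $m=m_1+m_2$. After a fixed reordering and a change of $O(1)$ elements, their disjoint union is an index set of $X_m$.

The function $r\mapsto\xi(r-\sigma^2)$ is $r^q$ minus an affine function, so it is convex on $[0,1]$. Up to $O(1)$, the process $X_m$ on these unions therefore has the same variances as the independent sum $X_{m_1}+X_{m_2}$, and no larger covariances. Hence $E_m\ge E_{m_1}+E_{m_2}-O(\sqrt m)$. The de Bruijn--Erd\H{o}s form of Fekete's lemma shows that $E_m/m$ converges.

\emph{Positivity.} If $\sigma=\sigma_+$, there is only one index set and $\sP_\alpha=0$. Otherwise, for two independent uniform index sets, $|S\cap S'|/m$ concentrates exponentially at
\[
\sigma_-+\frac{(\sigma-\sigma_-)^2}{\sigma_+-\sigma_-}\in[\sigma^2,\sigma).
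\]
Since $\xi$ is strictly increasing on $[0,\infty)$, there are exponentially many sets whose pairwise increments have variance of order $m$. Sudakov's minoration gives $\sP_\alpha>0$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gauss}]
The method is that of \cite{DMS,Sen}. Here $m=qn/s$, and $\cS_\alpha$ is the index family of Definition~\ref{def:P}. Put $\bar\sigma=\lfloor\sigma m\rfloor/m$ and
\[
\Theta_S(c_1,\dots,c_q)=\sum_{Q\subseteq\{1,\dots,q\},\ |Q|\ge2}\bar\sigma^{q-|Q|}\prod_{j\in Q}(\one_S(c_j)-\bar\sigma).
\]
This is $\prod_j\one_S(c_j)$ with its constant and linear terms removed. The linear terms sum to zero over the VNs, because every CN has degree $s$. So $nD(S)$ is the sum of $\Theta_S$ over the neighbor lists of the $n$ VNs. For independent uniform arguments, $\Theta_S$ has conditional mean zero given any one argument.

We first pass to independent arguments. Take $qn$ independent uniform CNs. Change a minimal number $k$ of the entries so that each CN appears $s$ times; then $\E k^2\le m^2s$. Apply a common uniform permutation to the two sequences and cut each into $n$ blocks of length $q$. One sequence remains independent and uniform, and the other has the law of the skeleton.

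Let $Y(S)$ be the difference between the two sums of $\Theta_S$, and condition on the sequences before the permutation. Only blocks containing a changed entry contribute to $Y(S)$, and they are revealed in at most $qk$ steps. By Azuma's inequality, $Y(S)-\E Y(S)$ is sub-Gaussian with variance proxy $O(k)$.

The expected number of blocks with two or more changed entries is $O(k^2/n)$. In a block with exactly one, the other entries are sampled from the unchanged entries, so both values of $\Theta_S$ have mean $O(k/n)$. Thus $\E Y(S)=O(k^2/n)$. Removing the conditioning gives
\[
\E\max_S|Y(S)|=O\big(\E k^2/n+\sqrt{m\,\E k}\big)=O(ns^{-3/4}).
\]

Next, replace the maximum by $\beta^{-1}\log\sum_Se^{\beta(\cdot)}$, with $0<\beta\le1$, at a cost $O(m/\beta)$. Replace the $n$ independent vectors $(\Theta_S)_S$, one at a time, by Gaussian vectors with the same covariance. The terms of order one and two in Taylor's formula agree.

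Along a vector $Z$ of either kind, the third derivative at any intermediate point is at most
\[
O(\beta^2)\,\langle|Z|^3e^{\beta|Z|}\rangle\langle e^{\beta|Z|}\rangle ,
\]
where $\langle\cdot\rangle$ is the Gibbs average over $S$ formed without $Z$. Each coordinate of $Z$ is bounded, or Gaussian with bounded variance. By the Cauchy--Schwarz and Jensen inequalities, the mean of this bound is $O(\beta^2)$. With $\beta=s^{-1/3}$, the total error is $O(m/\beta+n\beta^2)=O(ns^{-2/3})$.

The resulting Gaussian process has the covariance of $\sqrt{n/m}\,X_m$, up to an additive term bounded as $n\to\infty$. Hence
\[
\E D_\alpha=\sqrt{m/n}\,\sP_\alpha+O(s^{-2/3})=\sP_\alpha\sqrt{q/s}+O(s^{-2/3}).
\]
Finally, switching two edges changes $nD_\alpha$ by at most $2$, so $D_\alpha-\E D_\alpha\to0$ in probability.
\end{IEEEproof}

\end{document}
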